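\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{^\intercal}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\diag}{diag}

\title{A Sharp Computational Threshold for\\ Generalized Estimating Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized estimating equations are a standard tool for regression with clustered data, and a motivating application for recent gradient methods. However, once the working correlation differs from the identity, these equations need not come from an objective function, and no solver is known to be both reliable and efficient on them. We determine when such a solver can exist. For logistic regression with any fixed working correlation other than the identity, we prove that there is a sharp threshold on the size of the fitted logits. Below it, the equations can be solved in polynomial time. Above it, deciding whether they have a root is NP-hard, and finding an approximate root is PPAD-hard even when a root is guaranteed. For paired data with working correlation $\rho$, the threshold is $\log(1/|\rho|)$, which is exactly where $\rho$ stops being an attainable correlation for all admissible marginals. For Poisson regression, there is no tractable range. It follows that no efficiently computable objective function turns these equations into a descent problem, unless $\mathrm{NP}=\mathrm{coNP}$.
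\end{abstract}

\section{Introduction}\label{sec:intro}
Generalized estimating equations (GEEs) extend generalized linear models to clustered and longitudinal data, and they are fitted routinely throughout the biomedical sciences \cite{LZ}. The analyst chooses a mean model and a working correlation matrix, and the estimate is a root of the resulting vector field. When this field is a gradient, its path integral is an objective function, and fitting becomes minimization. This is the point of departure for Varner and Patel \cite{VP}, who design a descent method that rarely evaluates the integral, in pursuit of a GEE solver that is reliable as well as fast (see also \cite{VP2}).

Unfortunately, the field is usually not a gradient when observations are modeled as correlated \cite[Chapter 9]{MN}. The two examples in \cite{VP} avoid this difficulty: one has independent observations, and the other has a scalar parameter. Several substitutes for the missing objective have been proposed (deviance functions \cite{Li}; conservative estimating functions \cite{LM}; approximate likelihood ratios \cite{HL}; quadratic inference functions \cite{QLL}; see also \cite{SWY}). These change the estimator or compare roots that are already in hand. They do not guarantee that a root of the original equations can be computed.

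The available guarantees are of two kinds. Under working independence, logistic regression is convex, and the existence of a root is decided by a linear separation criterion \cite{AA}. Under other working correlations, a consistent root exists with probability tending to one if the mean model is correct and regularity conditions hold \cite{XY,Wang}. Neither result says what a solver can promise on a given correlated data set. Separately, it has long been known that a working correlation for binary responses can violate the Fr\'echet bounds imposed by the fitted means \cite{Prentice,CJ}. This remains a concern in current work \cite{Touloumis}, but we know of no result relating it to the complexity of fitting.

\textit{In short, it has not been known whether a reliable and efficient solver for GEEs can exist.} We settle this question for the logistic and Poisson models.
\begin{enumerate}
\item For the logistic model and every working correlation $R\ne I$, there is a threshold $B^*(R)\in(0,\infty)$. The search for a root whose fitted logits lie in $[-B,B]$ takes polynomial time if $B<B^*(R)$. It is NP-hard if $B>B^*(R)$, and it remains PPAD-hard when a root is guaranteed (Theorem~\ref{thm:logistic}).
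\item We determine $B^*(R)$ for paired and first-order autoregressive data (Theorem~\ref{thm:value}). For pairs, the computational threshold coincides with the Fr\'echet bound.
\item Every range is hard for the Poisson model (Theorem~\ref{thm:poisson}), and for paired binary data when the correlation is estimated by moments (Corollary~\ref{cor:moment}).
\item Beyond the threshold, no efficiently computable objective function supports a descent method for these equations, unless $\mathrm{NP}=\mathrm{coNP}$ (Corollary~\ref{cor:descent}).
\end{enumerate}
These are worst-case results, and they do not conflict with the large-sample theory for correctly specified models. To our knowledge, they are the first computational hardness results for logistic or Poisson GEEs.

Several ingredients come from elsewhere. Juditsky and Nemirovski \cite{JN} use monotone fields in place of likelihoods for generalized linear models. Our algorithm uses the extragradient cut of \cite{AFSZ}. Extracting monomials from a nonlinear function by small rescalings is familiar from approximation by neural networks \cite{LLPS}. Our PPAD reduction starts from the Pure-Circuit problem \cite{DFHM}, and a sharp transition to PPAD-hardness for a different problem, performative prediction, appears in \cite{ACPSY}. The main work here is to realize hard systems using ordinary data, arbitrarily close to the threshold, while controlling the roots on all of $\R^n$.

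\section{Problem Formulation}\label{sec:problem}
Fix a cluster size $m\ge2$ and a positive definite correlation matrix $R\in\Q^{m\times m}$, and let $P=R^{-1}$. If $R\neq I$, then $P$ has a nonzero off-diagonal entry. A \emph{data set} is a list of $N$ clusters $(X_i,y_i)$, with covariates $X_i\in\Q^{m\times n}$ and response vectors $y_i$. We consider two models for the mean $\mu$ and standard deviation $w$ of a response:
\[
\begin{array}{llll}
\text{logistic:}& \mu(t)=\sigma(t)=(1+e^{-t})^{-1},& w(t)=(2\cosh(t/2))^{-1},& y_i\in\{0,1\}^m;\\[2pt]
\text{Poisson:}& \mu(t)=e^t,& w(t)=e^{t/2},& y_i\in\{0,1,2,\ldots\}^m.
\end{array}
\]
Let $W(\eta)=\diag(w(\eta_1),\ldots,w(\eta_m))$, and apply $\mu$ componentwise. The estimating function of \cite{LZ} is, up to sign, $\sum_iD_i\T V_i^{-1}(\mu_i-y_i)$, where $V_i=WRW$ and $D_i=W^2X_i$ are evaluated at $\eta=X_i\theta$. That is, it equals
\begin{equation}\label{eq:G}
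G(\theta)=\sum_{i=1}^N X_i\T g_{y_i}(X_i\theta),\qquad
g_y(\eta)=W(\eta)PW(\eta)^{-1}(\mu(\eta)-y).
\end{equation}
We write $J_y$ for the Jacobian of $g_y$. Unless marked otherwise, $\norm{\cdot}$ is the maximum norm for vectors and the maximum absolute row sum for matrices. For a fixed rational $B>0$, let
\[
\Theta_B=\{\theta\in\R^n:\norm{X_i\theta}\le B,\ i=1,\ldots,N\}.
\]

\begin{definition}
The problem $\textsc{Fit}(B)$ is: given a data set and a rational $\epsilon>0$, either return $\theta\in\Q^n$ with $\norm{G(\theta)}\le\epsilon$, or correctly report that $G$ has no root in $\Theta_B$.
\end{definition}

Running times are measured in the binary length of the input. Constants may depend on $R$ and $B$, but never on the input.

We use two known results. Say that a continuous map $H$ \emph{changes sign across} a box $\prod_j[l_j,l_j']$ \emph{with margin} $\kappa>0$ if, for every $j$, we have $H_j\le-\kappa$ on one of the two faces orthogonal to coordinate $j$ and $H_j\ge\kappa$ on the other. By the Poincar\'e--Miranda theorem \cite{Miranda}, such a map has a root in the box. The second result concerns PPAD, the class of search problems for which computing Brouwer fixed points is complete \cite{Papa}.

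\begin{theorem}[{\cite[Theorem 2.1]{DFHM}}]\label{thm:pure}
The following problem, \textsc{Pure-Circuit}, is PPAD-complete. We are given nodes and gates, with each node the output of exactly one gate. We must assign a value in $\{0,1,\bot\}$ to every node so that the following hold.
\begin{enumerate}
\item A \textsc{nor} gate, which has two inputs and one output, outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
\item A \textsc{purify} gate, which has one input and two outputs, has at least one output in $\{0,1\}$. If its input is in $\{0,1\}$, then both outputs equal the input.
\end{enumerate}
\end{theorem}

\begin{center}
\fbox{\parbox{0.92\textwidth}{\centering Our hard instances are ordinary data sets. They have bounded covariates, no offsets and no case weights, and a solver may return a point anywhere in $\R^n$.}}
\end{center}

\section{Our General Construction}\label{sec:general}
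We show that GEEs can reproduce the roots of the following polynomial systems.

\begin{definition}
A \emph{power system} of degree $d\in\{2,3\}$ is a map $S:\R^p\to\R^p$ with $S_j(\xi)=\xi_j^d-(A\xi+a)_j$, where $A$ and $a$ are rational, $\norm{A}\le3$ and $\norm{a}\le3$.
\end{definition}

Subsection~\ref{sub:properties} lists the properties of $g_y$ that we need, and Subsection~\ref{sub:analysis} derives hardness from them. We verify the properties for the two models in Sections~\ref{sec:logistic} and~\ref{sec:poisson}. Throughout this section, responses range over a fixed finite set.

\subsection{The Properties}\label{sub:properties}
A cluster with linear predictor $o+Z\xi$, where $Z$ is small, contributes approximately a Taylor polynomial of $g_y$ about $o$. We will add such contributions to form a power system. There are three obstacles: clusters can only be added and never subtracted; the approximation fails for large $\xi$; and the offset $o$ is not available in \eqref{eq:G}. After a growth bound, we state one property for each obstacle.

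\begin{property}\label{p:growth}
There are $C>0$ and $\gamma\in(0,1]$ such that $g_y$ and its partial derivatives of order at most four are bounded by $Ce^{\gamma\norm{\eta}}$ on $\R^m$.
\end{property}

In both models these derivatives are elementary functions. Their values at a fixed rational point can therefore be computed in time polynomial in the number of digits requested.

\paragraph{Anchors} The next property compensates for our inability to subtract clusters.

\begin{property}\label{p:anchors}
There are $B_1\in[0,B)$ and finitely many pairs $(y,o)$, called anchors, with $o\in\Q^m$ and $\norm{o}\le B_1$, such that each of the following holds at some anchor.
\begin{enumerate}
\item $v\T J_y(o)v>0$ for some $v\in\Q^m$.
\item $v\T J_y(o)v<0$ for some $v\in\Q^m$.
\item $J_y(o)$ is not symmetric.
\item (Separately for $d=0,2,3$.) For some $v\in\Q^m$, the function $\phi(t)=v\T g_y(o+tv)$ has $\phi^{(d)}(0)\neq0$. We fix one such function and let $\varsigma_d=\sgn\phi^{(d)}(0)$.
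\end{enumerate}
\end{property}

\paragraph{Walls} A \emph{profile} is a finite sum $t\mapsto\sum_i\alpha_iv_i\T g_{y_i}(tv_i)$, with $v_i\in\Q^m$ and with weights $\alpha_i>0$ that can be computed in time polynomial in the number of digits. Its \emph{width} is $\max_i\norm{v_i}$. Thus a profile is the estimating function of a weighted data set with one parameter. A wall is a profile that will exclude distant roots.

\begin{property}\label{p:wall}
For each $d\in\{2,3\}$, there are constants $c,C>0$ and a profile $\omega$, with rational weights and width at most $B/5$, such that $\varsigma_d\sgn(t)^d\,\omega(t)\ge e^{c|t|}-C$ for all $t\ne0$.
\end{property}

\paragraph{Pins} We will replace each offset $o$ by $\beta o$, where $\beta$ is one more regression coefficient. A pin is a profile that holds $\beta$ near $1$.

\begin{property}\label{p:pin}
Either every anchor has $o=0$, or there are $B_2\in[B_1,B)$, $b>\gamma B_1$ and a profile $\Pi$ of width at most $B_2$ such that
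\[
\sgn(\beta-1)\,\Pi(\beta)\ge\min\{1,|\beta-1|\}\,e^{b|\beta|},\qquad\forall\beta\in\R.
\]
Every unbounded summand of $\Pi$ has a rational weight.
\end{property}

\subsection{Hardness Analysis}\label{sub:analysis}
The analysis has three steps.
\begin{enumerate}
\item \textit{Matching a power system.} Allowing weights and offsets, we approximate any power system with an error that grows at an arbitrarily small exponential rate.
\item \textit{Controlling every root.} We add the wall and the pin, and we remove the weights and offsets.
\item \textit{Encoding hard problems.} We express 3-SAT and \textsc{Pure-Circuit} as power systems.
\end{enumerate}

\paragraph{Matching a power system} We write $e_j$ for the standard basis vectors in any dimension.

\begin{lemma}\label{lem:match}
Suppose Properties~\ref{p:growth} and~\ref{p:anchors} hold, and fix rational $\nu,\zeta\in(0,1)$. Given a power system $S$ of degree $d$ in $p$ variables, we can compute in polynomial time anchors $(y_i,o_i)$, matrices $Z_i\in\Q^{m\times p}$ with $\norm{Z_i}\le\nu$, and rational weights $\alpha_i\ge0$ such that
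\begin{equation}\label{eq:match}
\Big\Vert\sum_i\alpha_iZ_i\T g_{y_i}(o_i+Z_i\xi)-\varsigma_dS(\xi)\Big\Vert\le\frac{\zeta}{2}e^{\nu\norm{\xi}},\qquad\forall\xi\in\R^p.
\end{equation}
The sum of the weights and their common denominator are bounded by a polynomial in $p$.
\end{lemma}

\begin{proof}
Consider an anchor $(y,o)$ and a matrix $Z$ with at most two nonzero columns, each taken from a fixed finite set of rational vectors. Define
\[
T_\delta(\xi)=\delta Z\T g_y(o+\delta Z\xi),\qquad
T^{(k)}(\xi)=\frac1{k!}Z\T D^kg_y(o)[Z\xi,\ldots,Z\xi].
\]
Suppose $|\delta|\norm{Z}\le\nu/2$. By Taylor's theorem and Property~\ref{p:growth}, for $l\le3$,
\[
\Big\Vert T_\delta(\xi)-\sum_{k=0}^l\delta^{k+1}T^{(k)}(\xi)\Big\Vert
\le C|\delta|^{l+2}\norm{\xi}^{l+1}e^{\nu\norm{\xi}/2}\le C'|\delta|^{l+2}e^{\nu\norm{\xi}}.
\]
Hence, for $\delta>0$, each of the following holds with an error of at most $C'\delta e^{\nu\norm{\xi}}$:
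\begin{align}
\delta^{-1}T_\delta&\approx T^{(0)},&
\tfrac12\delta^{-2}(T_\delta+T_{-\delta})&\approx T^{(1)},\label{eq:low}\\
\delta^{-3}T_\delta&\approx T^{(2)}+\delta^{-1}T^{(1)}+\delta^{-2}T^{(0)},&
\tfrac12\delta^{-4}(T_\delta+T_{-\delta})&\approx T^{(3)}+\delta^{-2}T^{(1)}.\label{eq:high}
\end{align}
Every left-hand side is a positively weighted sum of terms of the kind allowed in \eqref{eq:match}.

We first produce the powers. Take $v$ and $\phi$ from item 4 of Property~\ref{p:anchors}, and let $Z=ve_j\T$. Then $T^{(d)}=\phi^{(d)}(0)\xi_j^de_j/d!$, and $T_\delta$ affects only component $j$. For each $j$, use the appropriate formula in \eqref{eq:high}, multiplied by $d!/|\phi^{(d)}(0)|$, with $\delta$ a sufficiently small rational constant. The sum equals $\varsigma_d(\xi_j^d)_{j=1}^p$ plus an affine map with bounded coefficients, up to an error of $(\zeta/6)e^{\nu\norm{\xi}}$. It remains to produce a prescribed affine map $M\xi+a'$ with bounded coefficients.

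Such a map is a nonnegative combination of terms $T^{(0)}$ and $T^{(1)}=Z\T J_y(o)Z\xi$, as follows.
\begin{enumerate}
\item Item 4 with $d=0$ and $Z=\pm ve_i\T$ gives $T^{(0)}=\pm\phi(0)e_i$. These terms produce $a'$.
\item By item 3, some anchor has $J_{jk}\ne J_{kj}$. For $Z=e_je_i\T+e_ke_l\T$, the skew part of $Z\T JZ$ is $\frac12(J_{jk}-J_{kj})(e_ie_l\T-e_le_i\T)$. Exchanging $i$ and $l$ reverses its sign. These terms produce a matrix with the same skew part as $M$.
\item The remaining matrix is symmetric, so it is a real combination of matrices $zz\T$ with $z=e_i$ or $z=e_i+e_l$. For $Z=vz\T$ we have $Z\T JZ=(v\T Jv)zz\T$, and items 1 and 2 supply both signs.
\end{enumerate}
There are $O(p^2)$ terms, and their coefficients sum to $O(p^2)$. Applying \eqref{eq:low} with $1/\delta$ a sufficiently large integer multiple of $p^2$ adds an error of at most $(\zeta/6)e^{\nu\norm{\xi}}$. The total weight is $O(p^6)$.

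Finally, each unweighted term is $O(e^{\nu\norm{\xi}})$. We may therefore replace each weight by a nonnegative multiple of $1/D$ within distance $1/D$, for an integer $D=O(p^2)$, at a further cost of $(\zeta/6)e^{\nu\norm{\xi}}$. The exact weights are obtained from $A$, $a$ and finitely many fixed computable constants by arithmetic and by taking positive parts. Thus the rounded weights can be found in polynomial time.
\end{proof}

\paragraph{Controlling every root} The next result is the core of the construction. Its first conclusion concerns every point of the parameter space.

\begin{theorem}\label{thm:simulate}
Suppose Properties~\ref{p:growth}--\ref{p:pin} hold, and fix $\kappa\in(0,1)$. Given a power system $S$ in $p$ variables, we can compute in polynomial time a rational $\tau>0$ and a data set, with covariates in $[-B,B]$ and parameter $\theta=(\beta,\xi)\in\R\times\R^p$, for which the following hold.
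\begin{enumerate}
\item If $\norm{G(\theta)}\le2$, then $\theta\in\Theta_B$, $\norm{\xi}<5$ and $\norm{S(\xi)}\le\kappa$.
\item If $S$ changes sign across a box $\mathcal D\subseteq[-5,5]^p$ with margin $\kappa$, then $G$ changes sign across $[1-\tau,1+\tau]\times\mathcal D$ with margin $2$, and this box lies in $\Theta_B$.
\end{enumerate}
If every anchor has $o=0$, the coordinate $\beta$ is omitted.
\end{theorem}

\begin{proof}
We treat the case with a pin, and describe the other case at the end.

\textit{Constants.} Take $\omega$ and $c$ from Property~\ref{p:wall}. Let $C_\omega$ exceed both the constant $C$ in that property and $\max_{|t|\le5}|\omega(t)|$. Set $b_1=\gamma B_1$ and $q=\max\{1,b_1/(b-b_1)\}$. Choose rational $\nu,\zeta\in(0,1)$ with
\begin{equation}\label{eq:constants}
(q+1)\nu\le c,\qquad 10\nu\le B-B_2,\qquad \zeta(C_\omega+e^{5c}+1)\le\kappa.
\end{equation}
Apply Lemma~\ref{lem:match}. Write $\Omega=1+\sum_i\alpha_i$, $E=e^{\nu\norm{\xi}}$ and $u=\min\{1,|\beta-1|\}$.

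\textit{A weighted data set.} We use three groups of clusters.
\begin{enumerate}
\item The clusters of Lemma~\ref{lem:match}, with predictors $\beta o_i+Z_i\xi$ and weights $\alpha_i$.
\item For each $j$, the clusters of $\omega$ in the variable $\xi_j$, with weights multiplied by $\zeta$.
\item The clusters of $\Pi$ in the variable $\beta$, with weights multiplied by an integer $\Lambda$ chosen below. The weight of each bounded summand is then replaced by a nonnegative integer within distance one.
\end{enumerate}
Let $\hat G=(\hat G_0,\hat G_1,\ldots,\hat G_p)$ be the weighted estimating function, where component $0$ corresponds to $\beta$. For $j\geq1$,
\[
\hat G_j=H_j(\beta,\xi)+\zeta\omega(\xi_j),\qquad H(\beta,\xi)=\sum_i\alpha_iZ_i\T g_{y_i}(\beta o_i+Z_i\xi).
\]
By Property~\ref{p:growth}, $g_{y_i}$ and $J_{y_i}$ are $O(e^{b_1|\beta|}E)$ at the predictors of the first group. Thus there is a constant $C_1$, independent of $\Lambda$, such that
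\begin{align}
|\hat G_0-\Lambda\Pi(\beta)|&\le C_1\Omega\, e^{b_1|\beta|}E,\label{eq:reaction}\\
\norm{H(\beta,\xi)-H(1,\xi)}&\le C_1\Omega\, u\,e^{b_1|\beta|}E.\label{eq:drift}
\end{align}
The bounded rounding error from the third group is absorbed in \eqref{eq:reaction}. For \eqref{eq:drift}, use the mean value theorem if $|\beta-1|\le1$ and the triangle inequality otherwise. Now choose positive integers $1/\tau$ and $\Lambda$, both polynomially bounded in $p$, so that
\begin{equation}\label{eq:tau}
\tau\le\frac{B-B_2}{2B},\qquad C_1\Omega e^{2b_1}\tau\le\frac\zeta2,\qquad \Lambda\tau e^{-5\nu}\ge C_1\Omega+1.
\end{equation}
All covariates lie in $[-B,B]$. If $|\beta-1|\le\tau$ and $\norm{\xi}\le5$, the predictors of the first and third groups have norm at most $B_2(1+\tau)+5\nu\le B$. Those of the second group have norm at most $5(B/5)=B$. Hence all such points lie in $\Theta_B$.

\textit{The effect of the pin.} By Property~\ref{p:pin}, \eqref{eq:reaction} and \eqref{eq:tau},
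\begin{equation}\label{eq:pinned}
u\,e^{(b-b_1)|\beta|}\ge\tau e^{-5\nu}E\quad\Longrightarrow\quad\sgn(\beta-1)\,\hat G_0\ge e^{b_1|\beta|}E\ge1.
\end{equation}
Suppose that either the premise of \eqref{eq:pinned} fails or $|\beta-1|\le\tau$. We claim that $ue^{b_1|\beta|}\le e^{2b_1}\tau E^q$. If $|\beta-1|\le1$, this follows from $u\le\tau E$ and $|\beta|\le2$. Otherwise $u=1$, and
\[
e^{b_1|\beta|}\le e^{q(b-b_1)|\beta|}\le(\tau E)^q\le\tau E^q.
\]
Combining the claim with \eqref{eq:match}, \eqref{eq:constants}, \eqref{eq:drift} and \eqref{eq:tau}, we obtain, under the same supposition,
\begin{equation}\label{eq:global}
|\hat G_j-\varsigma_dS_j(\xi)-\zeta\omega(\xi_j)|\le\frac\zeta2E+\frac\zeta2E^{q+1}\le\zeta e^{c\norm{\xi}},\qquad j=1,\ldots,p.
\end{equation}
If in addition $\norm{\xi}\le5$, then
\begin{equation}\label{eq:local}
|\hat G_j-\varsigma_dS_j(\xi)|\le\zeta(C_\omega+e^{5c})\le\kappa-\zeta,\qquad j=1,\ldots,p.
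\end{equation}

\textit{Approximate roots.} Suppose $\norm{\hat G(\theta)}\le\zeta$. Since $\zeta<1$, the premise of \eqref{eq:pinned} fails, and so \eqref{eq:global} holds. If $\norm{\xi}\ge5$, choose $j$ with $|\xi_j|=\norm{\xi}$. Then $\sgn(\xi_j)^dS_j(\xi)\ge\norm{\xi}^2-3\norm{\xi}-3\ge7$, and
\[
\varsigma_d\sgn(\xi_j)^d\,\hat G_j\ge7+\zeta\big(e^{c\norm{\xi}}-C_\omega\big)-\zeta e^{c\norm{\xi}}\ge6,
\]
which is a contradiction. Hence $\norm{\xi}<5$. The failure of the premise of \eqref{eq:pinned} now gives $|\beta-1|<\tau$, so $\theta\in\Theta_B$. Moreover, \eqref{eq:local} gives $\norm{S(\xi)}\le\kappa$.

\textit{Sign changes.} Inequality \eqref{eq:local} holds throughout $[1-\tau,1+\tau]\times\mathcal D$. Thus $\hat G_1,\ldots,\hat G_p$ change sign with margin $\zeta$. On the faces $\beta=1\pm\tau$, the premise of \eqref{eq:pinned} holds, so $\hat G_0$ changes sign with margin $1$.

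\textit{Removing the weights.} Choose a polynomially bounded integer $k\ge2/\zeta$ that clears the denominators of all weights. List each cluster of weight $\alpha$ exactly $k\alpha$ times. The resulting data set has polynomial size and satisfies $G=k\hat G$, which gives both conclusions.

If every anchor has $o=0$, omit $\beta$ and the third group, and take $\nu\le\min\{c,B/5\}$. Then \eqref{eq:global} follows directly from \eqref{eq:match}, and the arguments concerning $\xi$ are unchanged.
\end{proof}

\paragraph{Encoding hard problems} We now choose the power systems. The encoding of a Boolean variable by $x^2=1$ is standard.

\begin{theorem}\label{thm:hard}
Suppose Properties~\ref{p:growth}--\ref{p:pin} hold. Then the following hold for data sets with covariates in $[-B,B]$.
\begin{enumerate}
\item (Existence) It is NP-hard to distinguish data sets for which $G$ has a root in $\Theta_B$ from data sets for which $\norm{G(\theta)}>1$ for every $\theta\in\R^n$. In particular, $\textsc{Fit}(B)$ is NP-hard.
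\item (Search) It is PPAD-hard to find any $\theta\in\Q^n$ with $\norm{G(\theta)}\le1$, even when the input includes a box in $\Theta_B$ across which $G$ changes sign.
\item (Multiplicity) For every $p$, some data set of size polynomial in $p$, with at most $p+1$ parameters, has at least $2^p$ roots in $\Theta_B$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, take a 3-SAT formula. Introduce $x_i$ for each Boolean variable and $z_C$ for each clause. Represent a literal by $x_i$ or $-x_i$, and let $\ell_C(x)$ be the sum of the three literals of $C$. The components
\[
x_i^2-1,\qquad z_C^2-\ell_C(x)-2
\]
form a power system $S$ of degree two. Apply Theorem~\ref{thm:simulate} with $\kappa=0.1$.

Suppose $x^*$, with entries $\pm1$, is a satisfying assignment. On the box $|x_i-x_i^*|\le0.1$, $z_C\in[0,3]$, we have $\ell_C(x)+2\in[0.7,5.3]$. Also, $x_i^2-1$ equals $-0.19$ and $0.21$ on its two faces. Thus $S$ changes sign with margin $\kappa$, and $G$ has a root in $\Theta_B$. Conversely, suppose $\norm{G(\theta)}\le2$. Then $\norm{S}\le0.1$, so $|x_i|\ge0.9$ for all $i$. If $\sgn(x)$ violated a clause $C$, we would have $z_C^2-\ell_C(x)-2\ge0.7$. Hence $\sgn(x)$ satisfies the formula.

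For the second part, take an instance of \textsc{Pure-Circuit}, and introduce $x_v$ and $z_v$ for each node $v$. For a \textsc{nor} gate with inputs $u,u'$ and output $v$, put $f_v(x)=-x_u-x_{u'}-1$. For a \textsc{purify} gate with input $u$ and outputs $v,v'$, put $f_v(x)=x_u+\frac12$ and $f_{v'}(x)=x_u-\frac12$. The components
\[
x_v^3-z_v,\qquad z_v^3-f_v(x)
\]
form a power system $S$ of degree three, which changes sign across $[-5,5]^p$ with margin $1$. The real cube root is uniformly continuous, so there is an absolute constant $\kappa\in(0,1)$ such that $\norm{S}\le\kappa$ implies $|x_v-f_v(x)^{1/9}|\le0.1$ for all $v$. Apply Theorem~\ref{thm:simulate} with this $\kappa$. Its second conclusion supplies the required box.

Suppose $\norm{G(\theta)}\le2$. Then $\norm{x}<5$, so $|f_v(x)|\le11$. Since $11^{1/9}<1.4$ and $(1/4)^{1/9}>0.85$,
\[
|x_v|\le\tfrac32,\qquad f_v\ge\tfrac14\Rightarrow x_v\ge\tfrac34,\qquad f_v\le-\tfrac14\Rightarrow x_v\le-\tfrac34.
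\]
Assign $1$ to $v$ if $x_v\ge\frac34$, assign $0$ if $x_v\le-\frac34$, and assign $\bot$ otherwise. At a \textsc{nor} gate, two inputs equal to $0$ give $f_v\ge\frac12$, and an input equal to $1$ gives $f_v\le-\frac34+\frac32-1=-\frac14$. At a \textsc{purify} gate, $x_u\ge0$ gives $f_v\ge\frac12$, and $x_u\le0$ gives $f_{v'}\le-\frac12$, so some output lies in $\{0,1\}$. If $|x_u|\ge\frac34$, then $f_v$ and $f_{v'}$ have the sign of $x_u$ and magnitude at least $\frac14$, so both outputs copy the input. Every gate is satisfied, and Theorem~\ref{thm:pure} gives the claim.

For the third part, use the components $x_j^2-1$ for $j=1,\ldots,p$, and the $2^p$ disjoint boxes of radius $0.1$ about the points of $\{-1,1\}^p$.
\end{proof}

These results do not depend on asking for high accuracy. Listing each of the $N$ clusters $\lceil N^{1/a}\rceil$ times shows that the tolerance $1$ may be replaced by the number of clusters raised to the power $1-a$, for any fixed rational $a\in(0,1)$. This includes the square-root scale of sampling error.

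We can now rule out objective functions of every kind, including those unrelated to a path integral. A \emph{descent formulation} consists of polynomial-time algorithms that take an input and a state $z$, which is a bit string of a prescribed polynomial length. They return a rational objective value $F(z)$, a new state $U(z)$ and a parameter $\theta(z)$. The formulation is \emph{valid} on an input if $F(U(z))<F(z)$ whenever $\norm{G(\theta(z))}>1$. We place no limit on the number of descent steps. Recall that PLS is the class of search problems reducible to finding a state with $F(U(z))\ge F(z)$, for polynomial-time $F$ and $U$ \cite{JPY}.

\begin{corollary}\label{cor:descent}
Suppose Properties~\ref{p:growth}--\ref{p:pin} hold. If some descent formulation is valid on every data set with a root in $\Theta_B$, then $\mathrm{NP}=\mathrm{coNP}$. If some descent formulation is valid whenever it is given a box in $\Theta_B$ across which $G$ changes sign, then $\mathrm{PPAD}\subseteq\mathrm{PLS}$.
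\end{corollary}

\begin{proof}
Call $z$ terminal if $F(U(z))\ge F(z)$. Terminal states exist, because there are finitely many states. Consider the data set built from a 3-SAT formula. If the formula is satisfiable, validity implies that every terminal state decodes to a satisfying assignment. Hence the formula is unsatisfiable exactly when some terminal state fails to decode to one. Such a state can be checked in polynomial time, so $\mathrm{NP}=\mathrm{coNP}$. For the second statement, every terminal state decodes to a solution of \textsc{Pure-Circuit}, which places that problem in PLS.
\end{proof}

\section{A Sharp Threshold for Logistic Regression}\label{sec:logistic}
We now specialize to the logistic model. Define
\begin{equation}\label{eq:Bstar}
B^*(R)=\sup\big\{B\ge0: v\T J_y(\eta)v\ge0\ \text{ for all } y\in\{0,1\}^m,\ \norm{\eta}\le B,\ v\in\R^m\big\}.
\end{equation}
We first show that this number separates the tractable ranges from the hard ones, and then evaluate it.

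\subsection{The Two Sides of the Threshold}
Write $s_k=2y_k-1$, $r_k=e^{-s_k\eta_k/2}$ and $w_k=w(\eta_k)$. The Pearson residual $(y_k-\sigma(\eta_k))/w_k$ equals $s_kr_k$. Therefore
\begin{equation}\label{eq:glogit}
g_{y,j}(\eta)=P_{jj}(\sigma(\eta_j)-y_j)-w_j\sum_{k\ne j}P_{jk}s_kr_k.
\end{equation}

\begin{lemma}\label{lem:jacobian}
For $j\ne k$, we have $(J_y)_{jk}=P_{jk}w_jw_k(1+r_k^2)/2$. With $z=W(\eta)v$,
\begin{equation}\label{eq:form}
v\T J_y(\eta)v=\sum_jP_{jj}z_j^2+\frac12\sum_j\sum_{k\ne j}P_{jk}\Big[s_js_k\big(r_j^{-1}-r_j\big)r_kz_j^2+(1+r_k^2)z_jz_k\Big].
\end{equation}
If $R\ne I$, then $B^*(R)$ is positive, finite and irrational.
\end{lemma}

\begin{proof}
Both formulas follow by differentiating \eqref{eq:glogit} and using
\[
\sigma'(\eta_j)=w_j^2,\qquad w'(\eta_j)=-\tfrac12w_j^2s_j(r_j^{-1}-r_j),\qquad \frac{\partial r_k}{\partial\eta_k}=-\tfrac12s_kr_k,\qquad r_k=w_k(1+r_k^2).
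\]
At $\eta=0$, the form \eqref{eq:form} is $z\T Pz$, so $B^*(R)>0$ by continuity. Next, choose $j\neq k$ with $P_{jk}\ne0$. Take $z=e_j$, $s_js_k=\sgn P_{jk}$, $r_j=2$, and $r_l=1$ for $l\notin\{j,k\}$. The form tends to $-\infty$ as $r_k\to\infty$, so $B^*(R)<\infty$. Finally, \eqref{eq:form} is a rational function of $(r,z)$ with rational coefficients. By the Tarski--Seidenberg theorem, $e^{B^*(R)/2}$ is algebraic. By Lindemann's theorem, $B^*(R)$ is then irrational.
\end{proof}

\paragraph{Below the threshold} Here the field is monotone. We use the ellipsoid method with an extragradient cut, as in \cite{AFSZ}.

\begin{lemma}\label{lem:easy}
If $B<B^*(R)$, then $\textsc{Fit}(B)$ can be solved in polynomial time.
\end{lemma}

\begin{proof}
We may assume that $\epsilon\le1$ and that the stacked covariate matrix has full column rank. Indeed, we can keep a maximal independent set of columns and set the other parameters to zero. This preserves the attainable predictors. The omitted components of $G$ are linear combinations of the retained ones, with coefficients of polynomial bit length, so it suffices to reduce $\epsilon$ accordingly.

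Fix rationals $B<B'<B''<B^*(R)$. By \eqref{eq:Bstar} and the convexity of $\Theta_{B''}$,
\begin{equation}\label{eq:monotone}
(G(\theta)-G(\psi))\T(\theta-\psi)\ge0,\qquad\forall\theta,\psi\in\Theta_{B''}.
\end{equation}
We can compute an integer $L\ge2$, of polynomial bit length, with the following properties in the Euclidean norm. The set $\Theta_{B''}$ lies in the ball of radius $L$ about the origin. On that set, $G$ is $L$-Lipschitz and bounded by $L$. The $(1/L)$-neighborhoods of $\Theta_B$ and $\Theta_{B'}$ lie in $\Theta_{B'}$ and $\Theta_{B''}$, respectively. Put $\delta=\epsilon^2/(32L^3)$.

Suppose $\theta^*\in\Theta_B$ is a root, and let $\mathcal B\subseteq\Theta_{B'}$ be the Euclidean ball of radius $\delta$ about it. Given a rational point $\theta$, we either accept it or separate it from $\mathcal B$, without knowing $\theta^*$. If $\theta\notin\Theta_{B'}$, a violated constraint separates. Otherwise, by approximating $G(\theta)$, we either certify $\norm{G(\theta)}_2\le\epsilon$ and accept, or certify $\norm{G(\theta)}_2\ge\epsilon/2$.

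In the last case, let $\theta^+=\theta-G(\theta)/L^2$. Then $\theta^+\in\Theta_{B''}$ and $\norm{G(\theta^+)-G(\theta)}_2\le\norm{G(\theta)}_2/2$. By \eqref{eq:monotone}, $G(\theta^+)\T(\theta^*-\theta^+)\le0$. Therefore
\[
G(\theta^+)\T(\theta^*-\theta)\le-\frac{G(\theta^+)\T G(\theta)}{L^2}\le-\frac{\epsilon^2}{8L^2}=-4L\delta.
\]
Compute a rational vector $v$ with $\norm{v-G(\theta^+)}_2\le\delta$. For every $\psi\in\mathcal B$,
\[
v\T(\psi-\theta)\le-4L\delta+L\delta+2L\delta<0,
\]
so $v$ separates. If we ever obtain $v=0$, there is no root in $\Theta_B$.

Run the finite-precision central-cut ellipsoid method with these cuts, starting from the ball of radius $L$. In time polynomial in the input length and $\log(L/\delta)$, it either reaches an accepted point, or encloses all points that have not been cut off in an ellipsoid of smaller volume than a ball of radius $\delta$ \cite[Theorem 3.2.1]{GLS}. In the second event, $G$ has no root in $\Theta_B$.
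\end{proof}

\paragraph{Above the threshold} Here we verify the hypotheses of the general construction.

\begin{lemma}\label{lem:verify}
If $R\ne I$ and $B>B^*(R)$, then the logistic model satisfies Properties~\ref{p:growth}--\ref{p:pin}.
\end{lemma}

\begin{proof}
The functions $\sigma$ and $w$ have bounded derivatives of each order. Hence \eqref{eq:glogit} gives Property~\ref{p:growth} with $\gamma=1/2$. Fix rationals $B^*(R)<B_1<B_2<B$, and fix $j\ne k$ with $P_{jk}\ne0$.

\textit{Anchors.} Item 1 holds at $o=0$. Item 2 holds at some point with $\norm{o}\le B_1$ by \eqref{eq:Bstar}, and by continuity we can take $o$ and $v$ rational. By Lemma~\ref{lem:jacobian}, item 3 holds whenever $r_j\ne r_k$, for example at $o=B_1e_j$. For item 4, average \eqref{eq:glogit} uniformly over $y_2,\ldots,y_m$. The cross terms cancel, leaving
\begin{equation}\label{eq:average}
2^{1-m}\sum_{y_2,\ldots,y_m}e_1\T g_y(te_1)=P_{11}(\sigma(t)-y_1).
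\end{equation}
For small rational $h>0$, the numbers $\sigma(h)$, $\sigma''(h)$ and $\sigma'''(h)$ are nonzero. Thus, for each $d$, item 4 holds with $o=he_1$, $v=e_1$ and some $y$ having $y_1=0$.

\textit{Walls.} Let $0<h<h'$ be rational, and let $v=\pm he_j+h'e_k$. We have $\frac12e^{-|t|/2}\le w(t)\le e^{-|t|/2}$. Consequently, all terms of $v\T g_y(tv)$ but one are bounded, and
\[
v\T g_y(tv)=\mp hP_{jk}s_k\,w(ht)\,e^{-s_kh't/2}+O(1).
\]
The displayed term is bounded on the half-line $s_kt\ge0$. On the other half-line, its magnitude is at least $\frac12h|P_{jk}|e^{(h'-h)|t|/2}$, and we control its sign through the choice of $\pm$. Take one such cluster for each value of $s_k$, with weight $2/(h|P_{jk}|)$. For any prescribed signs $\chi_+$ and $\chi_-$, we obtain a profile $\omega$, with rational weights and width $h'$, such that
\begin{equation}\label{eq:profile}
\chi_{\sgn t}\,\omega(t)\ge e^{(h'-h)|t|/2}-C,\qquad\forall t\ne0.
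\end{equation}
Taking $h'=B/5$ and $h=B/10$ gives Property~\ref{p:wall}.

\textit{Pin.} Let $\omega_0$ satisfy \eqref{eq:profile} with $h'=B_2$, $h=(B_2-B_1)/2$ and $\chi_\pm=\pm1$. Its rate is $b=(B_1+B_2)/4>\gamma B_1$. For a large integer $L$, put
\[
\Pi_0(\beta)=\omega_0(\beta)-\omega_0(1)+L\big(\sigma(h\beta)-\sigma(h)\big)=\omega_0(\beta)+L\big(\sigma(h\beta)-\pi\big),
\]
where $\pi=\sigma(h)+\omega_0(1)/L\in(0,1)$. By \eqref{eq:average}, the last term is a profile with bounded summands: use $v=he_1$, and weight $y_1=1$ and $y_1=0$ in the ratio $\pi:1-\pi$. Choose $T\ge2$ so that $\sgn(\beta)(\omega_0(\beta)-\omega_0(1))\ge\frac12e^{b|\beta|}$ for $|\beta|\ge T$. The same bound then holds for $\sgn(\beta)\Pi_0(\beta)$, whatever the value of $L$. Now take $L$ so large that $\Pi_0'\ge1$ on $[-T,T]$. Since $\Pi_0(1)=0$, a sufficiently large integer multiple of $\Pi_0$ satisfies Property~\ref{p:pin}.
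\end{proof}

We can now state our main result. Since $B^*(R)$ is irrational, it classifies every rational $B>0$.

\begin{theorem}\label{thm:logistic}
Consider the logistic model with any fixed working correlation $R\ne I$. Then $0<B^*(R)<\infty$, and the following hold.
\begin{enumerate}
\item If $B<B^*(R)$, then $\textsc{Fit}(B)$ can be solved in time polynomial in the length of the data and $\log(1/\epsilon)$.
\item If $B>B^*(R)$, then it is NP-hard to distinguish data sets with a root in $\Theta_B$ from data sets with $\norm{G}>1$ on all of $\R^n$. Finding a point with $\norm{G}\le1$ is PPAD-hard, even given a box in $\Theta_B$ across which $G$ changes sign. The remaining conclusions of Theorem~\ref{thm:hard} and Corollary~\ref{cor:descent} also hold.
\end{enumerate}
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:jacobian}, \ref{lem:easy} and~\ref{lem:verify} with Theorem~\ref{thm:hard} and Corollary~\ref{cor:descent}.
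\end{proof}

In particular, unless $\mathrm P=\mathrm{NP}$, independence is the only working correlation for which the existence of a root has an efficient test like the separation criterion of \cite{AA}.

\subsection{The Value of the Threshold}
For $\lambda\ge1$, define the symmetric matrix $K(\lambda)$ by
\[
K_{jj}(\lambda)=P_{jj}-\frac{\lambda-1}2\sum_{k\ne j}|P_{jk}|,\qquad K_{jk}(\lambda)=-\frac{\lambda+1}2|P_{jk}|\quad(j\ne k).
\]
The graph of $P$ joins $j$ and $k$ when $P_{jk}\ne0$.

\begin{theorem}\label{thm:value}
If $K(e^B)$ is positive semidefinite, then $B\le B^*(R)$. The converse holds if the graph of $P$ is a forest. In particular, let $0<|\rho|<1$.
\begin{enumerate}
\item For pairs with working correlation $\rho$, we have $B^*(R)=\log(1/|\rho|)$.
\item For $R_{jk}=\rho^{|j-k|}$, the number $e^{B^*(R)}$ is the largest $\lambda$ for which $K(\lambda)$ is positive semidefinite, and
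\[
\frac{1+\rho^2}{2|\rho|}\le e^{B^*(R)}\le\frac{1+\rho^2}{2|\rho|}+\frac{1-\rho^2}{2|\rho|(m-1)}.
\]
\end{enumerate}
If $K(e^B)$ is positive definite and the stacked covariate matrix has full column rank, then $G$ has at most one root in $\Theta_B$.
\end{theorem}

\begin{proof}
Let $\lambda=e^B$. If $\norm{\eta}\le B$, then $r_j\in[\lambda^{-1/2},\lambda^{1/2}]$ for all $j$. Hence $|r_j^{-1}-r_j|r_k\le\lambda-1$ and $1+r_k^2\le\lambda+1$. By \eqref{eq:form},
\[
v\T J_y(\eta)v\ge|z|\T K(\lambda)|z|,
\]
where $|z|$ is taken componentwise. This proves the first claim. If $K(\lambda)$ is positive definite and the rank condition holds, it also makes $G$ strictly monotone on $\Theta_B$, which proves the last claim.

On a forest, we can choose signs $s_j$ with $P_{jk}s_js_k\ge0$, and signs $\chi_j$ with $P_{jk}\chi_j\chi_k\le0$, for all $j\ne k$. Take $\eta_j=-s_jB$, so that $r_j=\lambda^{1/2}$. For any $x\in\R^m$, take $z_j=\chi_jx_j$. Then \eqref{eq:form} equals $x\T K(\lambda)x$, which proves the converse.

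For pairs, $(1-\rho^2)K(\lambda)$ has eigenvalues $1+|\rho|$ and $1-|\rho|\lambda$. In the autoregressive case, $(1-\rho^2)P$ is tridiagonal, with diagonal $(1,1+\rho^2,\ldots,1+\rho^2,1)$ and adjacent entries $-\rho$. The rows of $(1-\rho^2)K(\lambda)$ sum to $1-|\rho|\lambda$ at the two ends, and to $1+\rho^2-2|\rho|\lambda$ elsewhere. Diagonal dominance gives the lower bound, and testing against the all-ones vector gives the upper bound.
\end{proof}

\paragraph{The Fr\'echet bound} Two binary variables with logits $\eta_1,\eta_2$ and correlation $\rho$ must have the cell probabilities
\[
\Pr(y_1,y_2)=\sigma(s_1\eta_1)\,\sigma(s_2\eta_2)\,(1+\rho s_1s_2r_1r_2).
\]
The Fr\'echet bounds require these numbers to be nonnegative \cite{Prentice,CJ}. They are nonnegative for every $\eta\in[-B,B]^2$ exactly when $|\rho|e^B\le1$. Thus, unless $\mathrm P=\mathrm{NP}$, \emph{paired logistic GEEs are tractable on a symmetric range of probabilities if and only if the working correlation is attainable throughout that range.} For $\rho=0.3$, the critical range of fitted probabilities is $[3/13,10/13]$. On any narrower symmetric range, a full-rank design has at most one root. On any wider one, there can be $2^{n-1}$ roots.

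\subsection{Estimated Correlations}
In practice, $\rho$ is often estimated together with $\theta$ \cite{LZ}. For paired binary data, let $\hat\rho(\theta)$ be the average, over clusters, of the product of the two Pearson residuals. Where $|\hat\rho(\theta)|<1$, let $\tilde G(\theta)$ be \eqref{eq:G} with working correlation $\hat\rho(\theta)$. The following result concerns points of $\Theta_B$ only.

\begin{corollary}\label{cor:moment}
For every rational $B>0$, it is NP-hard to decide whether $\tilde G$ has a root in $\Theta_B$. It is PPAD-hard to find $\theta\in\Theta_B$ with $\norm{\tilde G(\theta)}\le1$, even given a box in $\Theta_B$ across which $\tilde G$ changes sign.
\end{corollary}

\begin{proof}
Fix a rational $\rho\in(e^{-B},1)$, so that $B>B^*(R)$. Take a data set of $N$ pairs from the proof of Theorem~\ref{thm:hard}. Append $N'$ pairs with zero covariates, of which exactly a fraction $(1+\rho)/2$ have $y_1=y_2$. These pairs change neither $G$ nor $\Theta_B$, and their residual products average to $\rho$. On $\Theta_B$, every residual product has magnitude at most $e^B$. Hence $|\hat\rho(\theta)-\rho|\le(e^B+1)N/N'$ there.

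Uniformly on $\Theta_B$, the function \eqref{eq:G} is $O(N)$-Lipschitz in the working correlation near $\rho$. A suitable $N'=O(N^2)$ therefore makes $\tilde G$ continuous on $\Theta_B$, with $\norm{\tilde G-G}\le1$. So $\tilde G$ changes sign across every box on which $G$ does so with margin $2$. Also, on $\Theta_B$, $\norm{\tilde G}\le1$ implies $\norm{G}\le2$. Both decoding arguments in the proof of Theorem~\ref{thm:hard} were given for the tolerance $2$, so they apply.
\end{proof}

\section{Hardness at Every Range for Poisson Regression}\label{sec:poisson}
For count data, a moderately large response destroys monotonicity already at $\eta=0$.

\begin{theorem}\label{thm:poisson}
For the Poisson model with any fixed $R\ne I$, there is an integer $\bar y$, depending only on $R$, with the following property. For every rational $B>0$, the conclusions of Theorem~\ref{thm:hard} and Corollary~\ref{cor:descent} hold for data sets whose counts are at most $\bar y$.
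\end{theorem}

\begin{proof}
We verify the four properties. Here
\[
g_{y,j}(\eta)=\sum_kP_{jk}\,e^{(\eta_j-\eta_k)/2}(e^{\eta_k}-y_k),
\]
so Property~\ref{p:growth} holds with $\gamma=1$. Every anchor will have $o=0$, which gives Property~\ref{p:pin}.

For $y=(0,1,\ldots,1)$, we have $e_1\T g_y(te_1)=P_{11}e^t$. This gives items 1 and 4 of Property~\ref{p:anchors}, with $\varsigma_2=\varsigma_3=1$. Next, fix $j\ne k$ with $P_{jk}\ne0$. Let $y_k=\bar y$, and let all other counts be $1$. The principal submatrix of $J_y(0)$ on the indices $j,k$ is
\[
\begin{pmatrix}P_{jj}-P_{jk}(\bar y-1)/2&P_{jk}(\bar y+1)/2\\ P_{jk}&P_{kk}\end{pmatrix}.
\]
For large $\bar y$, this matrix is not symmetric, and its symmetric part has determinant $-P_{jk}^2\bar y^2/16+O(\bar y)<0$. This gives items 2 and 3.

For the walls, let $h=B/25$. When $d=3$, take $y=(0,1,\ldots,1)$ and $v=\pm he_1$, each with weight $1/(hP_{11})$. The resulting profile is $e^{ht}-e^{-ht}$. When $d=2$, let $\chi=-\sgn P_{jk}$ and $v=\chi he_j+5he_k$. Let $y_j=0$, and let all other counts be $1$. Then
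\[
h^{-1}v\T g_y(tv)=5P_{kk}(e^{5ht}-1)+(5+\chi)P_{jk}e^{(5+\chi)ht/2}+\chi P_{jj}e^{\chi ht}+|P_{jk}|e^{-(5-\chi)ht/2}.
\]
The first term dominates as $t\to\infty$, and the last dominates as $t\to-\infty$. Each is positive in its limit and grows at rate at least $2h$. Hence this profile is at least $e^{h|t|}-C$, and Property~\ref{p:wall} holds.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We asked whether generalized estimating equations admit a reliable and efficient solver when their estimating function is not a gradient. For logistic regression, the answer is governed by a threshold on the fitted logits (Theorem~\ref{thm:logistic}), which for paired data is the Fr\'echet bound (Theorem~\ref{thm:value}). For Poisson regression, every range is hard (Theorem~\ref{thm:poisson}). Under standard complexity assumptions, the irrotationality required by path-integral methods such as that of \cite{VP} cannot be circumvented by a better choice of objective function (Corollary~\ref{cor:descent}).

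Some questions remain. We have not found a closed form for $B^*(R)$ when $R$ is exchangeable and $m\ge3$, and we have not treated noncanonical links such as the probit. Our hard data sets are also adversarial. It would be valuable to know whether root finding can be hard on typical data when the number of parameters is proportional to the number of clusters.

\end{document}
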